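# Concave-order optimality under an American guarantee: a short proof

Claude

*Autonomous unpublished manuscript*

## Application to portfolio insurance with a general floor

**Abstract**

We consider the uniformly integrable martingales that start at the initial value of a floor and stay above it, the floor being a càdlàg supermartingale of class (D). Suppose that, at every stopping time, the floor is the conditional expectation of the future supremum of a progressive process. El Karoui and Meziou showed that the martingale closed by the overall supremum is then the greatest one for the concave order on terminal values. We reduce their theorem to one chain of inequalities, which uses no optimal stopping theory, no integration by parts and no path regularity of the progressive process. A backward induction and a weak limit then give a unique greatest martingale for every càdlàg supermartingale floor of class (D), including floors that have no such representation.

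**Key words:** Concave order, American guarantee, Running supremum, Supermartingale.

## 1 Introduction

The manager of an insured fund has to keep its value above a floor at all dates. In suitable units, the available portfolios are martingales and the floor is a supermartingale $Z$. One would like a portfolio on which all risk-averse clients agree.

El Karoui and Meziou [EKM06, Theorem 2.2] exhibit such a portfolio when $Z$ is the conditional expectation of the future supremum of a process $L$. They add in their Remark 2.1, without giving the proof, that this hypothesis can be dropped. We treat both statements.

Two proofs of the first statement precede ours. That of [EKM06] combines a flat-off condition, a chain rule for finite variation processes and a projection under a Stieltjes integral. The simplest one we know is in [EKM08, Section 5]. It compares American Call options of all strikes, after their Snell envelopes have been identified with lookback prices [EKM08, Theorem 3.1]. That identification follows ideas of [DLT72] and [BF03].

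We retain from this work the Call payoffs and the passage time of $L$ over the strike, a device as old as Doob's maximal inequality. Our observation is that the option never has to be priced, nor the passage time shown to be optimal. It is enough to apply the constraint once, at that time.

For the second statement we take a different route, and the saving is larger. The known proof constructs $L$ by convex analysis on a family of Snell envelopes, assuming that $Z$ and the filtration are quasi-left-continuous [EKM08, Theorem 2.7 and Section 4]; see [BEK04, BB18] for related constructions. We solve the problem on finitely many dates and pass to a weak limit, as Rao [Rao69] did for the Doob–Meyer decomposition. This yields the optimal martingale without quasi-left-continuity. It does not yield a process $L$ in continuous time, and in this generality none need exist.

Section 2 states the problem and proves the theorem of [EKM06]. Section 3 removes the representation hypothesis and is not needed for Section 2.

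## 2 The martingale problem

### 2.1 Framework

The filtration $(\mathcal F_t)$ satisfies the usual conditions. The horizon $\zeta$ is a stopping time, possibly infinite. Processes are indexed by $[0,\zeta]$, endpoint included, and their value at $\zeta$ is $\mathcal F_\zeta$-measurable. *Martingale* always means càdlàg uniformly integrable martingale, so that $M_S=\mathbf E(M_\zeta\mid\mathcal F_S)$ for stopping times $S\le\zeta$.

The floor $Z$ is a càdlàg supermartingale of class (D). As in [EKM06, EKM08], this means that $|Z|$ is dominated by a martingale. The admissible set is
$$\mathcal M^Z=\{M\text{ martingale}:\ M_0=Z_0,\ M_t\ge Z_t\ \text{ for all }t\in[0,\zeta]\}.$$

For a progressive process $L$ we write $L^*_{s,t}=\sup_{s\le u\le t}L_u$. We use the début theorem: the first entrance time into a progressive set is a stopping time [DM78, Chapter IV]. It also ensures that these suprema are measurable.

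### 2.2 The concave order

**Definition 2.1.** For integrable $X$ and $Y$, we write $Y\le_{cv}X$ if $\mathbf E[g(Y)]\le\mathbf E[g(X)]$ for every concave $g:\mathbb R\to\mathbb R$. Both expectations exist in $[-\infty,\infty)$. An element $M^\perp$ of $\mathcal M^Z$ is *greatest* if $M_\zeta\le_{cv}M^\perp_\zeta$ for all $M\in\mathcal M^Z$.

The following test is classical [SS94]. We include its proof.

**Lemma 1.** *Let $X,Y$ be integrable with the same mean. If $\mathbf E(X-m)^+\le\mathbf E(Y-m)^+$ for all real $m$, then $Y\le_{cv}X$.*

*Proof.* Given $g$, let $g_n$ be the minimum of supporting lines of $g$ at the first $n$ rationals. It has the form $a+bx-\sum_i c_i(x-m_i)^+$, with finitely many $c_i\ge0$. Hence $\mathbf E[g_n(Y)]\le\mathbf E[g_n(X)]$. Since $g_n\downarrow g$, monotone convergence concludes. $\square$

### 2.3 Resolution of the problem

#### 2.3.1 A particular case

Let $\zeta=\infty$ and $dZ_t=Z_t(-r\,dt+\sigma\,dW_t)$, with $r,\sigma,Z_0>0$. By independence of the increments of $W$, the floor at any stopping time is the conditional expectation of the future supremum of $L=bZ$, where $b=2r/(2r+\sigma^2)$ [EKM06, Section 2.3.1]. This property is the only one that the next theorem requires.

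#### 2.3.2 Main result

**Theorem 2.1** (El Karoui–Meziou). *Let $L$ be a real progressive process such that, for every stopping time $S\le\zeta$,*
$$Z_S=\mathbf E(L^*_{S,\zeta}\mid\mathcal F_S).\tag{1}$$
*Then $M^\perp_t=\mathbf E(L^*_{0,\zeta}\mid\mathcal F_t)$ is greatest in $\mathcal M^Z$.*

*Proof.* Put $X=L^*_{0,\zeta}$. We have $M^\perp_0=Z_0$, and $M^\perp\ge Z$ because $X\ge L^*_{t,\zeta}$. So $M^\perp\in\mathcal M^Z$.

Fix $M\in\mathcal M^Z$ and $m\in\mathbb R$, and set
$$S=\zeta\wedge\inf\{t\le\zeta:L_t>m\},\qquad A=\{X>m\}.$$
Then $A=\{S<\zeta\}\cup\{L_S>m\}$ belongs to $\mathcal F_S$. Since $L\le m$ strictly before $S$, we have $X=L^*_{S,\zeta}$ on $A$. Using in turn (1), the constraint and optional sampling,
$$\mathbf E(X-m)^+=\mathbf E[(Z_S-m)\mathbf 1_A]\le\mathbf E[(M_S-m)\mathbf 1_A]=\mathbf E[(M_\zeta-m)\mathbf 1_A]\le\mathbf E(M_\zeta-m)^+.\tag{2}$$
Both $X$ and $M_\zeta$ have mean $\mathbf E[Z_0]$, so Lemma 1 gives $M_\zeta\le_{cv}X$. $\square$

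**Remark 2.1.** The statement in [EKM06] also assumes upper-right continuous paths for $L$ and a quasi-left-continuous filtration. Neither is used above. In particular, the proof does not need $L_S\ge m$ on $A$.

**Remark 2.2.** Condition (1) is formula (7) of [EKM06], read as an identity of processes, that is, at all stopping times. This is how it is used there and in [EKM08]. If $t\mapsto L^*_{t,\zeta}$ is right-continuous, the identity at the times $t\wedge\zeta$, $t\in[0,\infty]$, implies (1), by approximating $S$ from above.

Without that right-continuity, fixed times do not suffice. Let $\zeta=\infty$, let $T$ be exponential, and let $\varepsilon$ be independent of $T$, uniform on $\{0,2\}$ and revealed at time $T$. Then $Z_t=\mathbf 1_{\{t<T\}}$ and $L_t=\varepsilon\mathbf 1_{\{t=T\}}$ satisfy the identity almost surely for each fixed $t$. Yet the constant martingale $1$ is admissible and strictly better than the one ending at $L^*_{0,\infty}=\varepsilon$.

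## 3 Application to portfolio insurance: a general floor

In practice the floor is given and $L$ is not. We now assume only what is stated in Section 2.1.

### 3.1 Finitely many dates

Fix $0=t_0<\dots<t_p=\infty$, and put $T_k=t_k\wedge\zeta$ and $\mathcal G_k=\mathcal F_{T_k}$. Representations by running maxima in discrete time are known in several forms (see [BB18, GL23]). The one we need follows from the intermediate value theorem.

**Lemma 2.** *There is an integrable $\mathcal F_\zeta$-measurable variable $\xi$ such that*

1. *$\mathbf E(\xi\mid\mathcal G_k)\ge Z_{T_k}$ for all $k$, with equality for $k=0$;*
2. *$\mathbf E(\xi-m)^+\le\mathbf E(M_\zeta-m)^+$ for every real $m$ and every martingale $M\ge Z$.*

*Proof.* We construct, backwards in $k$, $\mathcal G_k$-measurable variables $\ell_k\in[-\infty,\infty)$ such that $X_k=\ell_k\vee\dots\vee\ell_p$ is integrable and
$$\mathbf E(X_k\mid\mathcal G_k)=Z_{T_k}.\tag{3}$$

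Start with $\ell_p=Z_\zeta$. Given $X_{k+1}$, use a regular conditional law to define
$$h(x)=\mathbf E(x\vee X_{k+1}\mid\mathcal G_k),\qquad x\in[-\infty,\infty).$$
Almost surely, $h$ is continuous and nondecreasing, $h(x)\ge x$, and
$$h(-\infty)=\mathbf E(Z_{T_{k+1}}\mid\mathcal G_k)\le Z_{T_k}.$$
Therefore $\ell_k=\sup\{q\in\mathbb Q:h(q)\le Z_{T_k}\}$, with $\sup\emptyset=-\infty$, is $\mathcal G_k$-measurable and satisfies $h(\ell_k)=Z_{T_k}$ and $\ell_k\le Z_{T_k}$. The variable $X_k$ lies between $X_{k+1}$ and $Z_{T_k}\vee X_{k+1}$. It is thus integrable, and (3) holds.

Take $\xi=X_0$. Property 1 follows from (3), since $\xi\ge X_k$. For property 2 we repeat (2). The events
$$A_k=\{\ell_k>m,\ \ell_j\le m\text{ for all }j<k\}\in\mathcal G_k$$
partition $\{\xi>m\}$, and $\xi=X_k$ on $A_k$. Hence
$$\mathbf E(\xi-m)^+=\sum_k\mathbf E[(Z_{T_k}-m)\mathbf 1_{A_k}]\le\sum_k\mathbf E[(M_\zeta-m)\mathbf 1_{A_k}]\le\mathbf E(M_\zeta-m)^+.\qquad\square$$

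### 3.2 The optimal solution in continuous time

We use the Dunford–Pettis theorem: a uniformly integrable sequence has a subsequence that converges weakly in $L^1$ [DM78, Chapter II].

**Theorem 3.1.** *For every càdlàg supermartingale $Z$ of class (D), the set $\mathcal M^Z$ has a unique greatest element. When (1) holds, it is the martingale of Theorem 2.1.*

*Proof.* Let $\xi_n$ be given by Lemma 2 for the dates $\{j2^{-n}:0\le j\le n2^n\}\cup\{\infty\}$, and let $N$ be a martingale dominating $Z$. Property 1 gives $\xi_n\ge Z_\zeta$. Property 2 gives, for $m>0$,
$$\mathbf E[\xi_n\mathbf 1_{\{\xi_n>2m\}}]\le2\,\mathbf E(\xi_n-m)^+\le2\,\mathbf E(N_\zeta-m)^+,$$
and the right-hand side tends to $0$ as $m\to\infty$. So $(\xi_n)$ is uniformly integrable. Along a subsequence, it converges weakly in $L^1(\mathcal F_\zeta)$ to some $\xi$. Put $M^\perp_t=\mathbf E(\xi\mid\mathcal F_t)$.

Property 1 passes to weak limits, as one sees by testing against indicators. Thus $M^\perp_0=Z_0$, and $M^\perp_{t\wedge\zeta}\ge Z_{t\wedge\zeta}$ for $t$ dyadic or infinite. By right-continuity, $M^\perp\in\mathcal M^Z$.

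For $M\in\mathcal M^Z$ and real $m$, property 2 yields, along the subsequence,
$$\mathbf E(\xi-m)^+=\lim_n\mathbf E[(\xi_n-m)\mathbf 1_{\{\xi>m\}}]\le\mathbf E(M_\zeta-m)^+.$$
By Lemma 1, $M^\perp$ is greatest.

Finally, let $g(x)=-\sqrt{1+x^2}$. A greatest element maximizes the finite quantity $\mathbf E[g(M_\zeta)]$ over the convex set $\mathcal M^Z$. As $g$ is strictly concave, two maximizers have the same terminal value and so coincide. The last assertion follows from Theorem 2.1. $\square$

**Remark 3.1.** Theorem 3.1 covers floors for which (1) has no solution. In a Brownian filtration, take $\zeta=1$, $N_t=e^{W_t-t/2}$ and $Z_t=N_t\mathbf 1_{\{t<1\}}$. Suppose that (1) holds.

For $t<1$, the variables $L^*_{t,1}\le L^*_{0,1}$ have the same mean and are therefore equal. So $\mathbf E(L^*_{0,1}\mid\mathcal F_t)=N_t$, and letting $t\uparrow1$ gives $L^*_{0,1}=N_1>0$.

On the other hand, $L^*_{0,t}$ is $\mathcal F_t$-measurable and at most $N_1$. For $t<1$, the conditional law of $N_1$ given $\mathcal F_t$ charges every interval $(0,\delta)$, which forces $L^*_{0,t}\le0$. Since $L_1=Z_1=0$, we get $L^*_{0,1}\le0$, a contradiction.

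The representation announced in [EKM06, Remark 2.1] thus needs a regularity condition on $Z$, such as the one imposed in [EKM08]. The existence of a greatest martingale does not.

## 4 Conclusion

Once the floor is represented by a running supremum, optimality for the concave order comes down to (2): the constraint is used at one stopping time for each strike. On finitely many dates the representation is always available, and the resulting inequalities survive weak limits. This is enough to solve the problem for every càdlàg supermartingale floor of class (D).

## References

[BB18] P. Bank and D. Besslich. On a stochastic representation theorem for Meyer-measurable processes and its applications in stochastic optimal control and optimal stopping. arXiv:1810.08491, 2018.

[BEK04] P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability* 32, 1030–1067, 2004.

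[BF03] P. Bank and H. Föllmer. American options, multi-armed bandits, and optimal consumption plans: a unifying view. *Paris-Princeton Lectures on Mathematical Finance 2002*, Lecture Notes in Mathematics 1814, 1–42. Springer, 2003.

[DLT72] D. A. Darling, T. Liggett and H. M. Taylor. Optimal stopping for partial sums. *Annals of Mathematical Statistics* 43, 1363–1368, 1972.

[DM78] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential*. North-Holland, 1978.

[EKM06] N. El Karoui and A. Meziou. Constrained optimization with respect to stochastic dominance: application to portfolio insurance. *Mathematical Finance* 16, 103–117, 2006.

[EKM08] N. El Karoui and A. Meziou. Max-Plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. *Annals of Probability* 36, 647–697, 2008.

[GL23] M. Grigorova and H. Li. Stochastic representation under g-expectation and applications: the discrete time case. *Journal of Mathematical Analysis and Applications* 518, 126703, 2023.

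[Rao69] K. M. Rao. On decomposition theorems of Meyer. *Mathematica Scandinavica* 24, 66–78, 1969.

[SS94] M. Shaked and J. G. Shanthikumar. *Stochastic Orders and Their Applications*. Academic Press, 1994.
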